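\documentclass{amsart}
\title{A law of large numbers for Peer Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{fullpage, amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\strong}[1]{\textbf{#1}}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{ratiotheorem}{Ratio Theorem}
\newtheorem*{upsettheorem}{Upset Theorem}
\newtheorem*{mainlemma}{Main Lemma}
\newtheorem*{monotonicitylemma}{Monotonicity Lemma}
\newtheorem*{pilelemma}{Pile Lemma}
\newtheorem*{creditlemma}{Credit Lemma}
\newtheorem*{exchangelemma}{Exchange Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{problem*}{Problem}

\begin{document}

\begin{abstract}
  In the game Peer Pressure, two players repeatedly play one card each,
  at the same time.  The higher card leaves the game, its owner takes
  the lower one, and a player left with no cards loses.  Alexeev and
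  Tsimerman showed that the threshold for a \emph{certain} win after a
  uniformly random deal is a ratio of $\phi=\frac{1+\sqrt5}{2}$ between
  the sizes of the hands.  We ask who is \emph{likely} to win under
  optimal mixed strategies, for arbitrary hands.

  Take any position with $n$ cards and transfer the best cards of one
  hand to the other.  We show that the winning probability passes from
  $1\%$ to $99\%$ within $O(\sqrt n)$ cards, and that the large-scale
  shape of the position locates this transition to within $O(n^{2/3})$
  cards.  We deduce that if the hands are sampled independently from any
  two atomless distributions, then a single critical ratio of hand sizes,
  between $1/\phi$ and $\phi$, separates near-certain victory from
  near-certain defeat.  The limiting location of the transition can be
  approximated from finite games, but we do not obtain it in closed form.
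\end{abstract}
\maketitle

\section*{Introduction}

Peer Pressure is played by Alice and Bob with $n$ cards of distinct
ranks, divided between them and visible to both.  In each round they
choose one card each, simultaneously.  The higher card is removed from
the game, and whoever played it takes the lower card.  A player whose
hand becomes empty loses.  We record a \emph{position} as a word $w$ in
the letters $A$ and $B$, listing the owners of the cards from the highest
down.  Its \emph{value} $v(w)$ is the probability that Alice wins when
both players use optimal mixed strategies.  She has a \emph{winning
strategy} if $v(w)=1$, and Bob has one if $v(w)=0$.

Winkler~\cite{Winkler} asked how likely it is that somebody has a winning
strategy after a large random deal.  Alexeev and Tsimerman~\cite{AT}
answered this.  Let Alice hold $a$ cards and Bob $b$, and let
$\phi=\frac{1+\sqrt5}{2}$.  They proved that Alice has a winning strategy
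if $a>\phi b$, and that $a>b/\phi$ suffices if all of her cards beat all
of Bob's.  They also proved that if a uniformly shuffled deck is dealt in
a fixed ratio strictly between $1/\phi$ and $\phi$, then $0<v(w)<1$ with
probability tending to one.  This leaves open who is favored and by how
much, even for uniform deals.  We study that question for all positions,
however the two hands are interleaved.

\begin{definition*}
  For $m\ge0$, let $w[m]$ be the position obtained when Bob gives Alice
  his $m$ highest cards, and $w[-m]$ the one obtained when Alice gives
  Bob her $m$ highest cards.  (A player with too few cards gives them
  all.)  The \emph{handicap} $h(w)$ is the least integer $m$ with
  $v(w[m])\ge1/2$.  The \emph{magnification} $kw$ is obtained by
  replacing each letter of $w$ with $k$ copies of itself.  Note that
  $k(w[m])=(kw)[km]$.
\end{definition*}

Throughout, $C$ denotes a sufficiently large absolute constant, which may
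differ between statements.  Our central lemma says that a small handicap
settles any game, and that it also allows a player to carry a strategy
from a position to all of its magnifications.

\begin{mainlemma}
  Let $w$ be a position with $n$ cards, and let $p<q$ be integers.
  \begin{itemize}
  \item
    At least one of $v(w[p])$ and $1-v(w[q])$ is at most
    $e^{-(q-p)^2/(8000n)}$.
  \item
    If $0<\eps\le1$ and $q-p\ge Cn^{2/3}/\eps$, then
    $v\bigl(k(w[q])\bigr)\ge\bigl(\tfrac12v(w[p])^k\bigr)^{1+\eps}$ for
    every $k\ge1$.
  \end{itemize}
\end{mainlemma}

From this we obtain a law of large numbers.

\begin{definition*}
  A \emph{shape} is a nondecreasing $1$-Lipschitz function $\gamma$ on
  $[0,1]$ with $\gamma(0)=0$.  Distances between shapes are measured in
  the supremum norm.  If $w$ has $n$ cards, let $a_w(s)$ count Alice's
  cards among the $s$ highest.  The shape $\gamma_w$ of $w$ is the linear
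  interpolation of the values $\gamma_w(s/n)=a_w(s)/n$.
\end{definition*}

\begin{maintheorem}
  For every position $w$ with $n$ cards and every integer $s\ge0$,
  \[
    v\bigl(w[h(w)+s]\bigr)\ge1-e^{-s^2/(8000n)}
    \qquad\text{and}\qquad
    v\bigl(w[h(w)-1-s]\bigr)\le e^{-s^2/(8000n)}.
  \]
  Moreover, there is a $1$-Lipschitz function $\tau$ on shapes such that
  $|h(w)-n\tau(\gamma_w)|\le Cn^{2/3}$ for all such $w$ and all $n$.
\end{maintheorem}

Thus in large positions whose shapes approach $\gamma$, Alice wins with
probability tending to one if $\tau(\gamma)<0$, and Bob does if
$\tau(\gamma)>0$.  Solving one position with $O(\eps^{-3})$ cards
determines $\tau(\gamma)$ to within $\eps$.  The next theorem shows that
for each way of distributing the ranks, only one ratio of hand sizes is
left undecided.

\begin{ratiotheorem}
  For any atomless probability distributions $\mu$ and $\nu$ on
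  $\mathbb R$, there is a number $\rho=\rho(\mu,\nu)$ in $[1/\phi,\phi]$
  with the following property.  Deal Alice $a\ge1$ cards with ranks drawn
  from $\mu$ and Bob $b\ge1$ cards with ranks drawn from $\nu$, all
  independently, and let both play optimally.  Put $n=a+b$, and suppose
  $\delta=|a/b-\rho|$ is at least $Cn^{-1/6}$.  Then with probability at
  least $1-Ce^{-\delta^4n/C}$, the winner is Alice if $a/b>\rho$ and Bob
  if $a/b<\rho$.
\end{ratiotheorem}

The number $\rho$ is clearly unique, so $\rho(\mu,\mu)=1$ by symmetry.
The results of \cite{AT} quoted above show that the extreme values
$\phi^{\pm1}$ occur when one distribution lies entirely below the other.

Finally, the shape also determines the exponential rate at which the
weaker player's chances decay, apart from countably many exceptional
handicaps.

\begin{upsettheorem}
  For each shape $\gamma$ there is a nonincreasing function
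  $I\colon\mathbb R\to[0,\infty]$, zero for $t>\tau(\gamma)$ and positive
  for $t<\tau(\gamma)$, with the following properties.  Let $w_n$ be
  positions with $n$ cards whose shapes converge to $\gamma$.  If $I$ is
  continuous at $t$, then
  \[
    -\tfrac1n\log v\bigl(w_n[\lfloor tn\rfloor]\bigr)\longrightarrow I(t).
  \]
  If $I(t')=\infty$ for some $t'>t$, then Bob has a winning strategy in
  $w_n[\lfloor tn\rfloor]$ for all large $n$.
\end{upsettheorem}

Large war-like games in which the cards are played at random have been
studied in \cite{BK,BCMM}.  Limits of long games with a fixed set of
moves go back to Fleming~\cite{Fleming} and Vieille~\cite{Vieille}.  The
obstacle here is that the available moves \emph{are} the position, and
the outcome of a round is discontinuous in the ranks.  We get around it
by rewriting Peer Pressure as a game with piles and then allowing the
piles to be overdrawn.  Monotonicity and the division of the deck into
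intervals come from \cite{AT}.  Following an imaginary game alongside the
real one is in the spirit of the ``guide'' of Krasovskii and
Subbotin~\cite{KS}, and our change of measure is the usual one for large
deviation lower bounds.

\section*{Proofs}

We will use the following result of Alexeev and Tsimerman constantly.

\begin{monotonicitylemma}[\cite{AT}]
  The value does not decrease when Alice gains a card, when Bob loses a
  card, when one of her cards is raised, or when one of his is lowered.
\end{monotonicitylemma}

Observe that $a_{w[m]}(s)$ is the point of $[0,s]$ nearest to
$a_w(s)+m$.  Hence if $u$ and $w$ have the same number of cards and $d$
is an integer, then
\begin{equation}\label{shift}
  a_u\le a_w+d
  \quad\Longrightarrow\quad
  v(u[m])\le v(w[m+d])\text{ for all }m
  \quad\Longrightarrow\quad
  h(w)\le h(u)+d.
\end{equation}

To bound a value from below, we may let Alice make \emph{concessions}:
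between rounds, she replaces the position with one of no greater value.
Indeed, suppose Bob uses an optimal mixed move in each position he faces.
The current value is then a supermartingale.  So if some procedure of
bounded length, with concessions, defeats this Bob with probability
$\theta$, then the initial value is at least $\theta$.

\begin{definition*}
  A \emph{layout} is a finitely supported sequence $x=(x_1,x_2,\dotsc)$
  of nonnegative integers, the sizes of piles that belong alternately to
  the two players.  Either player may own pile $1$.  The cards of pile
  $1$ are the highest, those of pile $2$ come next, and so on, so a
  layout describes a position and has a value $v(x)$.  Let $e_\ell$ be
  the unit vector of pile $\ell$, and let $e_A$ and $e_B$ be those of the
  players' first piles, so that $\{e_A,e_B\}=\{e_1,e_2\}$.  Put
  \[
    \sigma(i,j)=-e_i-e_j+e_{\max(i,j)+1}.
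  \]
\end{definition*}

\begin{pilelemma}
  In a layout $x$ where both players have cards, each has an optimal
  mixed move that uses only the lowest card of each pile.  If the lowest
  cards of piles $i$ and $j$ are played, the result is the layout
  $x+\sigma(i,j)$.
\end{pilelemma}
\begin{proof}
  Suppose a player switches from some card to the lowest card of the same
  pile.  The winner of the round is unchanged.  If this player wins, the
  resulting word is also unchanged.  Otherwise the player keeps a higher
  card and surrenders a lower one, which does no harm by monotonicity.
  For the second statement, the captured card is the lowest of pile
  $\max(i,j)$, so its new owner can place it on top of the next pile.
\end{proof}

For example, $AABBBA$ has the layout $(2,3,1)$, and a round between the
first two piles produces $(1,2,2)$.  The effect of a round now depends
only on the two pile numbers.  We next remove the requirement that the
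piles be nonempty.

\begin{definition*}
  Fix positive integers $n$, $M$ and $c\le n$, and a layout $x$ with at
  most $n$ cards, all in the first $M$ piles.  Put $L=2M$ and $T=3n$.
  The \emph{credit game} $\Gamma(x,n,c,M)$ lasts $T$ rounds.  In round
  $t$, Alice and Bob simultaneously name piles $i_t,j_t\le L$ of their
  own, empty or not.  The \emph{balances} are $x(0)=x$ and
  $x(t)=x(t-1)+\sigma(i_t,j_t)$.  The \emph{debt} of pile $\ell$ is its
  largest overdraft so far,
  \[
    D_\ell(t)=\max_{0\le s\le t}\max\bigl(0,-x_\ell(s)\bigr).
  \]
  Let $D_A(t)$ and $D_B(t)$ be the total debts of the two players' piles.
  The \emph{score} is
  \[
    S=\max_{0\le t\le T}\min\bigl(D_B(t),\,c-D_A(t)\bigr),
  \]
  an integer between $0$ and $c$.  Let $W^+$ and $W^-$ be the largest
  probabilities with which Alice can guarantee $S>0$ and $S=c$,
  respectively.
\end{definition*}

\begin{creditlemma}
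  If $m$ is an integer greater than $2c+6n/M$, then $v(x+me_A)\ge W^+$
  and $v(x+me_B)\le W^-$.
\end{creditlemma}
\begin{proof}
  \strong{Two counts.}  Every round lowers the sum of the balances by
  one, so
  \begin{equation}\label{total}
    D_A(T)+D_B(T)\ge T-n>c.
  \end{equation}
  Next, let $N_\ell(t)$ count the times that pile $\ell$ is named in the
  first $t$ rounds.  A pile with $M<\ell\le L$ starts empty and grows
  only when pile $\ell-1$ is named, so
  $N_\ell(t)\le N_{\ell-1}(t)+D_\ell(t)$.  One of these $M$ piles is
  named at most $2T/M$ times.  Applying the inequality from that pile
  onward gives
  \begin{equation}\label{floor}
    N_L(t)\le 6n/M+D_A(t)+D_B(t).
  \end{equation}

  \strong{Alice's procedure.}  Start the real game from $x+me_A$, and let
  Bob play optimally, using lowest cards of piles.  Call Alice's $m$
  additional cards \emph{extras}.  She keeps a record of a credit game.
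  When it has $t$ rounds, each of Bob's real piles $\ell\le L$ will hold
  $x_\ell(t)$ cards.  Each of her piles $\ell\le L$ will hold
  $x_\ell(t)+D_\ell(t)$ cards, not counting the unused extras in her
  first pile.  In particular, $D_B(t)=0$ throughout.  She throws away any
  card of hers beyond pile $L$, and she resigns as soon as $D_A(t)>c$.

  In each round she draws $i$ from a mixed move that is optimal for the
  event $S>0$, given the record.  She plays the lowest card of her pile
  $i'$, where $i'\le i$ is as large as possible with this pile nonempty.
  There is such a pile as long as she has an extra.  Let $j$ be Bob's
  pile.

  If $j\le L$, she records $(i,j)$ and changes the real layout by
  $-e_{i'}-e_j+e_{\max(i,j)+1}$.  We check that this is a concession.  If
  $j>i$, it is the true outcome.  If $i'<j<i$, she gives up the card that
  she captured and Bob gains a card.  If $j<i'$, then Bob's new card goes
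  to pile $i+1$ instead of pile $i'+1$; she has no cards between these
  piles, so the word is the same.  Finally, if $D_i$ has just increased,
  she replaces the card that she played by moving an extra to pile $i'$.
  (Otherwise $i'=i$.)  This restores the required pile sizes.

  The only other possibility is $j=L+1$.  Then she wins the round, throws
  away the captured card, replaces the card that she played with an
  extra, and records nothing.  This happens at most $N_L(t)$ times, since
  only that many cards have reached pile $L+1$.

  \strong{The procedure works.}  Until she resigns, she has used at most
  $D_A(t)+N_L(t)\le2c+6n/M<m$ extras by \eqref{floor}, and $t<T$ by
  \eqref{total}.  So she can continue until she wins or resigns.  If she
  resigns, then $D_A(t)>c$ and $D_B(t)=0$.  Debts never decrease, so
  every continuation of the record has $S=0$.  Given the past, Bob's pile
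  is independent of her draw, and it alone decides whether the round is
  recorded.  Thus the probability with which she can guarantee $S>0$ from
  the current record is a submartingale.  It starts at $W^+$ and is zero
  if she resigns, so she wins with probability at least $W^+$.

  By the minimax theorem, Bob can guarantee $S<c$ with probability
  $1-W^-$.  A record with $D_B(t)>c$ and $D_A(t)=0$ forces $S=c$.  The
  same argument with the players exchanged therefore gives the second
  inequality.
\end{proof}

\begin{mainlemma}[redux]
  Let $w$ be a position with $n$ cards, and let $p<q$ be integers.
  \begin{itemize}
  \item
    At least one of $v(w[p])$ and $1-v(w[q])$ is at most
    $e^{-(q-p)^2/(8000n)}$.
  \item
    If $0<\eps\le1$ and $q-p\ge Cn^{2/3}/\eps$, then
    $v\bigl(k(w[q])\bigr)\ge\bigl(\tfrac12v(w[p])^k\bigr)^{1+\eps}$ for
    every $k\ge1$.
  \end{itemize}
\end{mainlemma}
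\begin{proof}
  Let Alice have $a$ cards and Bob $b$.  Both statements are trivial if
  $p\le-a$ or $q\ge b$, so assume $-a<p<q<b$.

  \strong{From handicaps to credit.}  Let $u$ be any position with these
  hand sizes and with at most $M-1$ runs of equal letters.  Suppose
  $p\le p'<q'\le q$, with $p'\ge0$ or $q'\le0$, and put $m=q'-p'$.

  If $p'\ge0$, use the runs of $u[q']$ as piles.  There are at most $M$
  of them, and the first is Alice's.  Let $x$ be this layout with $m$
  cards removed from the first pile, so that $x+me_A$ describes $u[q']$.
  Both $u[p']$ and $x+me_B$ arise from $u[q']$ by giving Bob $m$ cards of
  that pile, and in $x+me_B$ he gets the lowest ones.  If $q'\le0$, make
  the symmetric construction from $u[p']$.  In both cases monotonicity
  gives $v(u[p'])\le v(x+me_B)$ and $v(x+me_A)\le v(u[q'])$, and the same
  holds after magnification.

  Let $c$ be a positive integer with $m>2c+6n/M$.  Note that $c<m<n$.
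  Write $\Gamma_k=\Gamma(kx,kn,kc,M)$, with values $W_k^\pm$.  The Credit
  Lemma gives
  \begin{equation}\label{sandwich}
    v(u[p'])\le W_1^-
    \qquad\text{and}\qquad
    v\bigl(k(u[q'])\bigr)\ge W_k^+\quad\text{for all }k\ge1.
  \end{equation}

  \strong{The score is concentrated.}  Regard $\Gamma_1$ as a zero-sum
  game with payoff $S$, and let $U$ be its value.  Changing the pair
  named in one round changes all later balances by the same vector, of
  $\ell^1$-norm at most $6$.  So it changes $S$ by at most $6$.  The
  legal moves do not depend on the history, and therefore the
  continuation values after the possible outcomes of any one round lie in
  an interval of length $6$.  The continuation value is a submartingale
  if Alice plays optimally, and a supermartingale if Bob does.  By the
  martingale form of Hoeffding's inequality~\cite{Hoeffding}, each player
  can limit the chance of a score at least $\lambda\ge0$ worse than $U$
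  to $e^{-2\lambda^2/(36T)}$.  Hence
  \[
    1-W_1^+\le e^{-U^2/(54n)}
    \qquad\text{and}\qquad
    W_1^-\le e^{-(c-U)^2/(54n)}.
  \]
  One of these bounds is at most $e^{-c^2/(216n)}$.

  We deduce the first statement.  One of its two quantities is at most
  $1/2$ by monotonicity, so we may assume $q-p\ge48$.  Take $u=w$ and
  $M=n+1$, and choose $p',q'$ as above with $m\ge(q-p)/2$.  Then
  $c=\lfloor m/2\rfloor-3$ is permitted, and $c\ge m/3\ge(q-p)/6$.  Since
  $36\cdot216<8000$, the statement follows from \eqref{sandwich}.

  \strong{A small game guides a large one.}  Return to general $M$ and
  $c$, and put $\Delta=L+2\sqrt{3TL}$, where $L=2M$ and $T=3n$.  We claim
  that if $c>\Delta$, then
  \begin{equation}\label{magnify}
    W_k^+\ge\bigl(\tfrac12(W_1^-)^k\bigr)^{1/(1-\Delta/c)}.
  \end{equation}
  Assume $W_1^->0$.  For a history $H$ of $\Gamma_1$, let $f(H)$ be the
  probability with which Alice can guarantee $S=c$ from $H$, and let
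  $\pi_H$ be an optimal mixed move.  Thus for every pile $j$ of Bob's,
  \[
    \bar f(H,j):=\sum_i\pi_H(i)f(H,i,j)\ge f(H).
  \]
  Alice divides $\Gamma_k$ into $T$ blocks of $k$ rounds and builds
  histories $H_0=\emptyset,H_1,\dotsc,H_T$ of $\Gamma_1$.  During block
  $t$ she draws her moves independently from $\pi_{H_{t-1}}$.  She then
  picks one round of the block uniformly at random and appends its pair
  of moves to $H_{t-1}$ to form $H_t$.

  Fix any deterministic strategy for Bob, and let $P$ be the law of
  Alice's moves and picks.  Define a second law $Q$ by altering only her
  moves: when the small history is $H$ and Bob is about to name $j$, she
  names $i$ with probability $\pi_H(i)f(H,i,j)/\bar f(H,j)$.  Under $Q$,
  the numbers $f(H_t)$ stay positive.  So $Q$ is well defined and
  $f(H_T)=1$, which means that the small game ends with $S=c$.

  The logarithm of the likelihood ratio of $Q$ to $P$ is a sum over the
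  $kT$ rounds of terms
  \[
    \log\frac{f(H,i,j)}{\bar f(H,j)}\le\log\frac{f(H,i,j)}{f(H)}.
  \]
  The picks are still uniform under $Q$, so the relative entropy
  satisfies
  \begin{equation}\label{entropy}
    \operatorname{KL}(Q\,\|\,P)
    \le k\,\mathbb E_Q\sum_{t=1}^T\log\frac{f(H_t)}{f(H_{t-1})}
    =k\log\frac1{W_1^-}.
  \end{equation}

  Use primes for the balances, debts and score of the large game.  Under
  $Q$, the process $Z(t)=x(t)-x'(kt)/k$ is a martingale starting at zero.
  Indeed, each increment is a uniform choice from the $k$ vectors
  $\sigma(i,j)$ of a block, minus their average.  Those vectors have
  squared length $3$, so $\sum_\ell\mathbb E_QZ_\ell(T)^2\le3T$.  The
  inequalities of Doob and Cauchy--Schwarz now give
  \[
    \mathbb E_Q\sum_{\ell\le L}\max_t|Z_\ell(t)|\le2\sqrt{3TL}.
  \]
  A balance moves by at most $k$ within a block, so for $0\le s\le kT$,
  \[
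    \bigl|D'_\ell(s)/k-D_\ell(\lceil s/k\rceil)\bigr|
    \le1+\max_t|Z_\ell(t)|.
  \]
  Summing over $\ell\le L$, we find $\mathbb E_Q|S'/k-S|\le\Delta$.  As
  $S=c$ under $Q$, the event $E=\{S'>0\}$ has $Q(E)\ge1-\Delta/c$.
  Relative entropy cannot increase on passing to the partition
  $\{E,E^c\}$, so
  \[
    \operatorname{KL}(Q\,\|\,P)\ge Q(E)\log\frac1{P(E)}-\log2.
  \]
  Together with \eqref{entropy}, this proves \eqref{magnify}.

  \strong{Few piles suffice.}  Put $d=\lceil n^{2/3}\rceil$ and
  $M=2\lceil n^{1/3}\rceil+1$.  Cut $w$ into at most
  $\lceil n^{1/3}\rceil$ intervals of at most $d$ cards, and form $u$ by
  moving Alice's cards to the top of each interval.  Then $u$ has at most
  $M-1$ runs, and $a_w\le a_u\le a_w+d$.  By \eqref{shift},
  \[
    v(w[p])\le v(u[p])
    \qquad\text{and}\qquad
    v\bigl(k(u[q-d])\bigr)\le v\bigl(k(w[q])\bigr).
  \]
  Choose $p',q'$ in $[p,q-d]$, on one side of zero, with
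  $m\ge(q-p-d)/2$.  Let $c=\lceil2\Delta/\eps\rceil$.  Both $\Delta$ and
  $n/M$ are $O(n^{2/3})$, so $m>2c+6n/M$ if $C$ is large enough.  Also
  $1/(1-\Delta/c)\le1+\eps$.  The second statement now follows from
  \eqref{sandwich} and \eqref{magnify}.
\end{proof}

Two positions of different sizes have magnifications of a common size.
This is how the Main Lemma yields a limit.

\begin{maintheorem}[redux]
  For every position $w$ with $n$ cards and every integer $s\ge0$,
  \[
    v\bigl(w[h(w)+s]\bigr)\ge1-e^{-s^2/(8000n)}
    \qquad\text{and}\qquad
    v\bigl(w[h(w)-1-s]\bigr)\le e^{-s^2/(8000n)}.
  \]
  Moreover, there is a $1$-Lipschitz function $\tau$ on shapes such that
  $|h(w)-n\tau(\gamma_w)|\le Cn^{2/3}$ for all such $w$ and all $n$.
\end{maintheorem}
\begin{proof}
  Write $h=h(w)$, so that $v(w[h-1])<1/2\le v(w[h])$.  The displayed
  bounds are trivial for $s=0$.  For $s\ge1$ they follow from the first
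  part of the Main Lemma, with $(p,q)=(h,h+s)$ and $(h-1-s,h-1)$.

  Now apply the second part with $\eps=1$ and $m=\lceil Cn^{2/3}\rceil$.
  Alice wins $(kw)[k(h+m)]$ with probability at least
  $4^{-k-1}>e^{-3k}$.  By symmetry, Bob wins $(kw)[k(h-1-m)]$ with
  probability greater than $e^{-3k}$.  The displayed bounds, applied to
  the position $kw$ with its $kn$ cards, force
  \[
    k(h-1-m)-155k\sqrt n\le h(kw)\le k(h+m)+1+155k\sqrt n.
  \]
  Thus $h(kw)/k=h(w)+O(n^{2/3})$, uniformly in $k$.

  Let $w'$ be another position, with $n'$ cards.  The positions $n'w$ and
  $nw'$ both have $nn'$ cards, and their shapes are $\gamma_w$ and
  $\gamma_{w'}$.  Comparing them by \eqref{shift} gives
  \begin{equation}\label{cauchy}
    \left|\frac{h(w)}n-\frac{h(w')}{n'}\right|
    \le\|\gamma_w-\gamma_{w'}\|+Cn^{-1/3}+C(n')^{-1/3}.
  \end{equation}
  Every shape $\gamma$ is the limit of the shapes of some positions $w_n$
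  with $n$ cards; take $a_{w_n}(s)=\lfloor n\gamma(s/n)\rfloor$.  By
  \eqref{cauchy}, the numbers $h(w_n)/n$ converge to a limit
  $\tau(\gamma)$ that does not depend on the sequence.  Passing to the
  limit in one or both of the positions in \eqref{cauchy} gives the error
  bound and the Lipschitz property.
\end{proof}

\begin{proof}[Proof of the Upset Theorem]
  Consider all sequences $w_n$ as in the statement, and the numbers
  $-\frac1n\log v(w_n[\lfloor tn\rfloor])$.  Let $I(t)$ be the infimum of
  their lower limits, and $J(t)$ the supremum of their upper limits.
  Then $I$ is nonincreasing and $I\le J$.  The Main Theorem gives
  $I(t)=0$ for $t>\tau(\gamma)$, and $I(t)\ge(\tau(\gamma)-t)^2/8000$ for
  $t<\tau(\gamma)$.

  Fix $t<t'$, a number $0<\eps\le1$, and two such sequences $w_n$ and
  $u_N$.  Put $\delta=(t'-t)/4$.  Take $n$ so large that
  $\|\gamma_{w_n}-\gamma\|\le\delta$ and that the second part of the Main
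  Lemma applies to $p=\lfloor tn\rfloor$ and
  $q=\lfloor(t+\delta)n\rfloor$.  For large $N$, put
  $k=\lfloor N/n\rfloor$, and form $z$ from $kw_n$ by giving Alice $N-kn$
  new lowest cards.  Then $a_z\le a_{u_N}+2\delta N$ and
  $kq+\lceil2\delta N\rceil\le\lfloor t'N\rfloor$.  By \eqref{shift} and
  monotonicity,
  \[
    v\bigl(u_N[\lfloor t'N\rfloor]\bigr)\ge v(z[kq])
    \ge v\bigl(k(w_n[q])\bigr)
    \ge\bigl(\tfrac12v(w_n[p])^k\bigr)^{1+\eps}.
  \]
  Letting $N\to\infty$, we obtain
  \[
    J(t')\le-\frac{1+\eps}{n}\log v\bigl(w_n[\lfloor tn\rfloor]\bigr)
    \qquad\text{for all large }n.
  \]
  If $I(t')=\infty$, this forces $v(w_n[\lfloor tn\rfloor])=0$.  In
  general it gives $J(t')\le I(t)$ whenever $t<t'$, so $J=I$ at every
  continuity point of $I$.
\end{proof}

So far, the only advantage we have measured is a transfer of the highest
cards.  Changing the ratio of a deal may give a player only low cards, so
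we need to know that enough arbitrary cards can do the work of a few high
ones.  Write $A^mu$ for the position $u$ with $m$ new highest cards given
to Alice, and define $B^mu$ similarly.

\begin{exchangelemma}
  Let $u$ have at most $n$ cards, and let $m,K\ge1$.  Suppose $u'$ is
  obtained from $u$ by giving Alice at least $K$ new cards and deleting
  at least $K$ of Bob's, all of arbitrary ranks.  Then
  \[
    v(u')\ge v(A^mu)-5\sqrt{mn}/K.
  \]
\end{exchangelemma}
\begin{proof}
  By monotonicity we may assume that exactly $K$ cards are added and
  exactly $K$ deleted.  Since $K\le n$, the inequality is trivial unless
  $K\ge2m$, which we also assume.

  \strong{Two games.}  Alice plays a real game from $u'$ and an imaginary
  one from $A^mu$.  In the imaginary game, she moves the $K$ cards that
  Bob does not really have below all the others, and calls them the
  \emph{reserve}.  This does not decrease the imaginary value.  In the
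  real game, she lowers her $K$ new cards as a concession.  Of these, $m$
  become \emph{spares}, just above the reserve, and $K-m$ become
  \emph{baits}, below the reserve.

  She maintains two conditions.  Each of Bob's real cards is also his in
  the imaginary game, and is not an unused reserve card.  Each of her
  real cards, except for unused spares and baits, is also hers in the
  imaginary game.  Call her other imaginary cards \emph{missing}.
  Initially $m$ cards are missing.

  At each step she draws a card $y$ from an optimal mixed move in the
  imaginary game.  Independently, she tosses a coin that shows heads with
  probability $\eta=\sqrt{m/(n+m)}$.

  \strong{Heads.}  No real round takes place.  She imagines that Bob
  plays an unused reserve card $z$ against $y$, and marks $z$ as used.
  If $y>z$, she captures $z$ in the imaginary game.  She matches this in
  the real game by lowering $y$ to the rank of $z$, or by lowering a
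  spare if $y$ is missing.  If $y<z$, she throws away the real card $y$
  if she has it.  In both cases the number of missing cards drops by one
  if $y$ was missing, and is otherwise unchanged.

  \strong{Tails.}  A real round takes place, and Bob's card $z$ is played
  against $y$ in the imaginary game.  If she has $y$, she plays it, and
  the two games change in the same way.  If $y$ is missing, she plays a
  bait, which Bob captures.  As a concession she raises it to the rank of
  an unused reserve card, which she marks as used.  The card $y$ leaves
  her imaginary hand and at most $z$ enters it, so the number of missing
  cards does not increase.

  \strong{The supplies last.}  Both conditions are preserved.  Every use
  of a spare reduces the number of missing cards, so $m$ spares suffice.
  Let $R$ count the heads, and let $X$ count the steps at which $y$ is
  missing.  She has used at most $R+X$ reserve cards and at most $X$
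  baits.  Let her resign if her imaginary hand becomes empty or if
  $R+X\ge K-m$.  Until then the procedure can continue, and it takes at
  most $n+m$ steps, so she either resigns or wins the real game.

  Given the past, $z$ is independent of $y$.  The imaginary value is
  therefore a submartingale, and her imaginary hand becomes empty with
  probability at most $1-v(A^mu)$.  Next, $\mathbb ER\le\eta(n+m)$.  Each
  step counted by $X$ reduces the number of missing cards with
  probability at least $\eta$, so $\mathbb EX\le m/\eta$.  By Markov's
  inequality, the chance that $R+X\ge K-m$ is at most
  \[
    \frac{2\sqrt{m(n+m)}}{K-m}\le\frac{5\sqrt{mn}}K,
  \]
  where we used $2m\le K\le n$.
\end{proof}

\begin{proof}[Proof of the Ratio Theorem]
  \strong{The shape of a deal.}  Put $F(y)=\mu((y,\infty))$ and
  $G(y)=\nu((y,\infty))$.  For $1/2\le r\le2$, let $\gamma_r$ be the
  shape whose graph consists of the points
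  \[
    \left(\frac{rF(y)+G(y)}{1+r},\ \frac{rF(y)}{1+r}\right),
    \qquad -\infty\le y\le\infty.
  \]
  It depends continuously on $r$.  If we take $r=a/b$ and replace $F$ and
  $G$ with the empirical tail functions of a deal $w$, these points
  become $(s/n,a_w(s)/n)$.  So if the empirical functions are uniformly
  within $\lambda$ of $F$ and $G$, then
  $\|\gamma_w-\gamma_{a/b}\|=O(\lambda+1/n)$.  By the
  Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, they are this
  close except with probability at most
  $2e^{-2a\lambda^2}+2e^{-2b\lambda^2}$.

  \strong{Two ratios cannot both be balanced.}  Put $\kappa=10^{-6}$.  We
  claim that if $1/2\le r<r'\le2$ and $\delta=r'-r$, then
  \begin{equation}\label{strict}
    \tau(\gamma_r)\ge\kappa\delta^2
    \qquad\text{or}\qquad
    \tau(\gamma_{r'})\le-\kappa\delta^2.
  \end{equation}
  Suppose not.  Sample one infinite sequence of ranks from $\mu$ and one
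  from $\nu$.  Using initial segments of these, form positions $w$ and
  $w'$ with $N$ cards each, in which Alice holds $\lfloor rN/(1+r)\rfloor$
  and $\lfloor r'N/(1+r')\rfloor$ cards.  Almost surely their shapes tend
  to $\gamma_r$ and $\gamma_{r'}$.  With
  $m=\lfloor\kappa\delta^2N\rfloor$, the Main Theorem gives
  $v(w[m])\to1$ and $v(w'[-m])\to0$.

  Mark Bob's $m$ highest cards in $w$ and Alice's $m$ highest cards in
  $w'$.  Delete all marked cards from both positions to obtain $u$ and
  $u'$.  By monotonicity,
  \[
    v(A^{2m}u)\ge v(w[m])
    \qquad\text{and}\qquad
    v(B^{2m}u')\le v(w'[-m]).
  \]
  In passing from $u$ to $u'$, Alice gains at least $\delta N/9-1-m$
  cards and Bob loses at least that many.  For large $N$ this number is
  at least $2K$, where $K=\lfloor\delta N/20\rfloor$.  Let $u''$ result
  from making $K$ changes of each kind.  Apply the Exchange Lemma to $u$
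  and $u''$, and then, with the players exchanged, to $u'$ and $u''$.  We
  get
  \[
    v(w[m])-5\sqrt{2mN}/K\le v(u'')\le v(w'[-m])+5\sqrt{2mN}/K.
  \]
  In the limit this says $1\le200\sqrt{2\kappa}$, which is false.

  \strong{The critical ratio.}  By \cite{AT}, a player with more than
  $\phi$ times as many cards as the opponent has a winning strategy.
  Hence $\tau(\gamma_r)\le0$ for $r>\phi$, and $\tau(\gamma_r)\ge0$ for
  $r<1/\phi$.  By continuity, $\tau(\gamma_\rho)=0$ for some $\rho$ in
  $[1/\phi,\phi]$.  By \eqref{strict},
  \[
    \tau(\gamma_r)\le-\kappa(r-\rho)^2\quad\text{for }\rho<r\le2,
    \qquad
    \tau(\gamma_r)\ge\kappa(r-\rho)^2\quad\text{for }1/2\le r<\rho.
  \]

  Now consider the deal $w$ in the statement, with $r=a/b$ and
  $\delta=|r-\rho|$.  If $r$ lies outside $[1/2,2]$, the stated player
  has a winning strategy.  Otherwise $a,b\ge n/3$.  Since
  $\delta\ge Cn^{-1/6}$, the first step gives
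  $\|\gamma_w-\gamma_r\|\le\kappa\delta^2/4$, except with probability at
  most $4e^{-\delta^4n/C}$.  Outside this exceptional event, the Main
  Theorem shows that $h(w)$ has the sign of $\rho-r$ and that
  $|h(w)|\ge\kappa\delta^2n/2+1$.  Its displayed bounds, applied to
  $w=w[0]$, then show that the stated player loses with probability at
  most $e^{-\kappa^2\delta^4n/32000}$.
\end{proof}

\section*{Further directions}

We have not shown that any of the exponents above are best possible.  The
error $n^{2/3}$ balances the cost $n/M$ of sorting the deck into $M$
piles against the fluctuation $\sqrt{nM}$ of their debts, and it would be
interesting to know whether the true error is closer to $\sqrt n$.  The
exponents in the Ratio Theorem lose a further square root in the Exchange
Lemma.  That loss would disappear if one highest card were always worth
only a bounded number of low ones.  We also do not know whether the rate
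$I$ is continuous in the interior of the range where it is finite.

The larger question is to identify the limit.  Our proof approximates
$\tau$ by finite games, but gives no formula for it.

\begin{problem*}
  Describe explicitly the shapes $\gamma$ with $\tau(\gamma)=0$, and
  hence the critical ratio $\rho(\mu,\nu)$.
\end{problem*}

\end{document}
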